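\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Pdim}{Pdim}
\newcommand{\Eff}{\mathcal{E}(\mathbb{C}^d)}
\newcommand{\St}{\mathcal{Q}(\mathbb{C}^d)}

\begin{document}

\title{The Learnability of Quantum Measurements by Slicing a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of sample states needed to learn a two-outcome quantum measurement is governed by the fat-shattering dimension. Cheng, Hsieh and Yeh proved that on $\mathbb{C}^d$ this dimension is at most $\min\{O(d/\epsilon^2),d^2\}$, and that the pseudo dimension is at most $d^2$. Their proof and its later simplifications average over random signs to get $d/\epsilon^2$, and need a separate argument to get $d^2$.

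We derive both bounds from one geometric step. The measurements lie in a Euclidean ball of dimension $d^2$ and squared radius $d/4$. Each shattered state lets us pass to a slice of the ball, which lowers the dimension by one and the squared radius by at least $\epsilon^2$. Hence at most $\min\{d/(4\epsilon^2),d^2\}$ states are shattered. The proof rests on Pythagoras' theorem and uses no probability, norm duality or result from learning theory. As an independent supplement, we show that the bound is tight up to an absolute constant for all $d\geq2$ and $0<\epsilon<1/2$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

\emph{Statistical learning theory} relates the amount of data a learner needs to the number of inputs on which its hypotheses can produce every pattern of high and low values. For real-valued hypotheses this number is the \emph{pseudo dimension}, or the \emph{fat-shattering dimension} when a margin $\epsilon$ is required. In \emph{quantum measurement learning}, the inputs are states $\rho$ on $\mathbb{C}^d$, and a hypothesis is the acceptance probability $\rho\mapsto\Tr(E\rho)$ of a two-outcome measurement.

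Cheng, Hsieh and Yeh (2015) \cite[Theorem 4.1]{CHY} bounded the two dimensions of this class by $d^2$ and $\min\{O(d/\epsilon^2),d^2\}$, respectively. Their proof invokes three results. Pollard's theorem on vector spaces of functions \cite{Pol} gives $d^2$. A lemma of Mendelson and Schechtman \cite{MS} shows that every signed sum of shattered states has large trace norm. The noncommutative Khintchine inequality \cite{LP} shows that a randomly signed sum has small trace norm.

The third ingredient is now known to be avoidable. Banchi, Pereira and Pirandola (2021) \cite{BPP} bounded the Rademacher complexity of measurements by a R\'enyi mutual information. Gyurik, van Vreumingen and Dunjko (2023) \cite{GVD} applied the classical theory of margin hyperplanes to observables of bounded Hilbert--Schmidt norm; a Euclidean reduction for projections of fixed rank is already in \cite[Corollary 6.1]{CHY}. Catak (2026) \cite[Proposition 3.1]{Cat} estimated the random sum using only $\|A\|_1\leq\sqrt d\,\|A\|_2$.

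The simplest complete proof that we can assemble from these works has two parts. For $n$ shattered states and independent uniform signs $\gamma_i$, one establishes
\begin{equation}\label{eq:old}
2\epsilon n\leq\mathbb{E}\Big\|\sum_i\gamma_i\rho_i\Big\|_1
\leq\sqrt d\;\mathbb{E}\Big\|\sum_i\gamma_i\rho_i\Big\|_2
\leq\sqrt d\,\Big(\mathbb{E}\Big\|\sum_i\gamma_i\rho_i\Big\|_2^2\Big)^{1/2}
\leq\sqrt{dn}
\end{equation}
by the Mendelson--Schechtman argument, a comparison of norms, Jensen's inequality and a second-moment computation. This says nothing as $\epsilon\to0$. One therefore starts again and proves $n\leq d^2$, by turning a linear dependence among the states into a pattern that cannot occur.

\subsection{Contributions of this work}
We address two questions.

\medskip
\textbf{Can one elementary step prove the whole theorem?}
Yes. If a Euclidean ball shatters $n$ states, then a hyperplane section at distance at least $\epsilon$ from its centre shatters $n-1$ of them. That section is again a ball. Its dimension has dropped by one and its squared radius by at least $\epsilon^2$, and neither can become negative. This observation replaces both the chain \eqref{eq:old} and the linear dependence argument. In particular, we never form a linear combination of the states. The entire proof consists of Lemma~\ref{lemm:slice} and the few lines under Theorem~\ref{theo:main}.

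\medskip
\textbf{Is the bound tight at every scale?}
The theorem in \cite{CHY} is an upper bound, accompanied by an example with $d$ shattered states. We show that $\min\{d/\epsilon^2,d^2\}$ is the true order (Proposition~\ref{prop:tight}). This goes beyond that theorem and plays no part in its proof.

\medskip
The slicing argument has several classical relatives.

\medskip
\textbf{Margin Classifiers.}
The \emph{statement} of Lemma~\ref{lemm:slice} is a form of Vapnik's radius--margin bound \cite{Vap}; see Gurvits \cite{Gur}, Bartlett and Shawe-Taylor \cite{BS}, and Hush and Scovel \cite{HS}. We claim no novelty for that statement, for the use of the Hilbert--Schmidt norm, or for the constant $1/4$, which \eqref{eq:old} also gives.

\medskip
\textbf{Convexity and Projections.}
Induction by restriction to a hyperplane underlies Cover's count of linear dichotomies \cite{Cov}. Sabato, Srebro and Tishby \cite{SST} took convex combinations of shattering functions to meet the margins exactly; see also Ashlagi \emph{et al.}\ \cite{ALMW}. A squared distance that falls by $\epsilon^2$ at each step drives the relaxation method \cite{Agm,MoS} and the closely related perceptron bound \cite{Nov}. Our contribution is to let a single section of a ball do all of this, so that the two bounds come out together. We have not seen this proof elsewhere.

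\medskip
Section~\ref{background} recalls the definitions, and Section~\ref{framework} gives the slicing argument. Section~\ref{measurements} applies it to quantum measurements, and Section~\ref{conclusions} compares the proofs. The lower bound is proved in Appendix~\ref{lower}.

\begin{notation}
The Hermitian $d\times d$ matrices form a real Euclidean space $\mathbb{M}_d$ of dimension $d^2$, with inner product $\langle A,B\rangle=\Tr(AB)$ and norm $\|\cdot\|_2$. Thus $\|A\|_2^2$ is the sum of the squared eigenvalues of $A$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the operator norm, and $\mathcal{I}$ for the identity. The \emph{states} and the \emph{effects} are the elements of
\[
\St=\{\rho\in\mathbb{M}_d:\rho\succeq0,\ \Tr\rho=1\}
\quad\text{and}\quad
\Eff=\{E\in\mathbb{M}_d:0\preceq E\preceq\mathcal{I}\},
\]
respectively. An effect $E$ describes the measurement $\{E,\mathcal{I}-E\}$.
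\end{notation}

\section{Background on Shattering}\label{background}

We regard $E\in\mathbb{M}_d$ as the function $x\mapsto\langle E,x\rangle$. The definitions below agree with those of \cite{CHY}. Allowing $\epsilon=0$ lets us treat both dimensions at once.

\begin{defn}[Shattering]
Let $\epsilon\geq0$. A set $K\subseteq\mathbb{M}_d$ \emph{$\epsilon$-shatters} $x_1,\ldots,x_n\in\mathbb{M}_d$ if there are real \emph{witnesses} $\alpha_1,\ldots,\alpha_n$ and, for each $B\subseteq\{1,\ldots,n\}$, an element $E_B\in K$ with
\begin{equation}\label{eq:shatter}
\langle E_B,x_i\rangle\geq\alpha_i+\epsilon\quad(i\in B),
\qquad
\langle E_B,x_i\rangle<\alpha_i-\epsilon\quad(i\notin B).
\end{equation}
\end{defn}

\begin{defn}[Fat-Shattering and Pseudo Dimensions]
The supremum of the sizes of the sets of states that $\Eff$ can $\epsilon$-shatter is written $\fat_{\Eff}(\epsilon,\St)$ when $\epsilon>0$, and $\Pdim(\Eff)$ when $\epsilon=0$.
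\end{defn}

\section{The Framework: Slicing a Ball}\label{framework}

A \emph{ball of dimension $m$ and radius $R\geq0$} is a set
\[
K=\{E\in V:\|E-C\|_2\leq R\},
\]
where $V\subseteq\mathbb{M}_d$ is an $m$-dimensional affine subspace containing the centre $C$.

\begin{lemm}[Shattering by a Ball]\label{lemm:slice}
Let $\epsilon\geq0$. If a ball of dimension $m$ and radius $R$ can $\epsilon$-shatter $x_1,\ldots,x_n$, where $\|x_i\|_2\leq1$ for all $i$, then
\[
n\leq m\qquad\text{and}\qquad n\epsilon^2\leq R^2.
\]
\end{lemm}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. One of the numbers $\alpha_n\pm\epsilon$ differs from $\langle C,x_n\rangle$ by at least $\epsilon$. Call it $t$, and slice the ball $K$ along
\[
H=\{E\in V:\langle E,x_n\rangle=t\}.
\]

(i) \emph{The slice $\epsilon$-shatters $x_1,\ldots,x_{n-1}$.} For each $B\subseteq\{1,\ldots,n-1\}$ we have
\begin{equation}\label{eq:cross}
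\langle E_B,x_n\rangle<t\leq\langle E_{B\cup\{n\}},x_n\rangle,
\end{equation}
so the segment from $E_B$ to $E_{B\cup\{n\}}$ contains a point of $K\cap H$. This point satisfies \eqref{eq:shatter} for all $i<n$, because both endpoints do.

(ii) \emph{The slice is a smaller ball.} By \eqref{eq:cross}, $H$ is a hyperplane of $V$. Let $C'$ be the orthogonal projection of $C$ onto $H$. Then
\[
h:=\|C'-C\|_2\geq|\langle C'-C,x_n\rangle|=|t-\langle C,x_n\rangle|\geq\epsilon.
\]
By Pythagoras' theorem, the nonempty set $K\cap H$ is a ball with centre $C'$, dimension $m-1$ and squared radius $R^2-h^2\leq R^2-\epsilon^2$.

The induction hypothesis now gives $n-1\leq m-1$ and $(n-1)\epsilon^2\leq R^2-\epsilon^2$.
\end{proof}

\section{Learning Quantum Measurements}\label{measurements}

\subsection{The Fat-Shattering Dimension}
We now obtain \cite[Theorem 4.1]{CHY}, with an explicit constant.

\begin{theo}[Shattering Dimensions of Quantum Measurements]\label{theo:main}
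For every integer $d\geq1$ and every $\epsilon>0$,
\[
\Pdim(\Eff)\leq d^2
\qquad\text{and}\qquad
\fat_{\Eff}(\epsilon,\St)\leq\min\Big\{\frac{d}{4\epsilon^2},\,d^2\Big\}.
\]
\end{theo}

\begin{proof}
A state has nonnegative eigenvalues summing to $1$, so $\|\rho\|_2\leq1$. An effect has eigenvalues in $[0,1]$, so $\|E-\mathcal{I}/2\|_2^2\leq d/4$. Hence $\Eff$ lies in a ball of dimension $d^2$ and squared radius $d/4$, and this ball shatters whatever $\Eff$ does. If $n$ states are $\epsilon$-shattered, with $\epsilon\geq0$, then Lemma~\ref{lemm:slice} gives $n\leq d^2$ and $n\epsilon^2\leq d/4$.
\end{proof}

\begin{remark}
The proof in \cite{CHY} also covers the larger class $\{E\in\mathbb{M}_d:\|E\|_\infty\leq1\}$ on the larger domain $\{x\in\mathbb{M}_d:\|x\|_1\leq1\}$. So does this one: the ball with centre $0$ and squared radius $d$ gives $\min\{d/\epsilon^2,d^2\}$.
\end{remark}

\subsection{The Tightness of the Bound}
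As observed in \cite[Proposition 4.2]{CHY}, the diagonal projections take every pattern of values $0$ and $1$ on the $d$ basis states. Consequently
\begin{equation}\label{eq:basis}
\fat_{\Eff}(\epsilon,\St)\geq d\qquad(0<\epsilon<1/2).
\end{equation}
Letting $\epsilon\uparrow1/2$ shows that the constant $1/4$ in Theorem~\ref{theo:main} cannot be lowered. The next proposition, proved in Appendix~\ref{lower}, shows that enlarging the effect space to a ball loses only a constant factor at every other scale too.

\begin{prop}[Matching Lower Bound]\label{prop:tight}
For every integer $d\geq2$ and every $0<\epsilon<1/2$,
\[
\Pdim(\Eff)=d^2
\qquad\text{and}\qquad
\fat_{\Eff}(\epsilon,\St)\geq2^{-10}\min\Big\{\frac{d}{4\epsilon^2},\,d^2\Big\}.
\]
\end{prop}

\section{Conclusions}\label{conclusions}

\begin{table}[ht]
\centering\small
\caption{The Ingredients of the Three Proofs.}\label{table:proofs}
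\begin{tabular}{llll}
\toprule
Task & Original proof \cite{CHY} & Proof through \eqref{eq:old} & This work\\
\midrule
Passing to signed sums & Mendelson--Schechtman & Mendelson--Schechtman & not needed\\
Averaging over signs & noncommutative Khintchine & Jensen, second moment & not needed\\
Bringing in the factor $d$ & optimising over spectra & $\|A\|_1\leq\sqrt d\,\|A\|_2$ & $\|E-\mathcal{I}/2\|_2^2\leq d/4$\\
The bound $O(d/\epsilon^2)$ & the three rows above & the three rows above & radius of a slice\\
The bound $d^2$ & Pollard's theorem & Pollard's theorem & dimension of that slice\\
\bottomrule
\end{tabular}
\end{table}

The two terms in the theorem of Cheng, Hsieh and Yeh come from the two parameters of one ball, its dimension $d^2$ and its squared radius $d/4$. Every shattered state uses up one unit of the first and at least $\epsilon^2$ of the second. Table~\ref{table:proofs} lists the steps that this makes unnecessary.

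A ball is the right model for the effect space, by Proposition~\ref{prop:tight}, but not for the dual problem of learning states. There the inputs can have Hilbert--Schmidt norm of order $\sqrt d$, and Lemma~\ref{lemm:slice} does not recover Aaronson's $O(\log d/\epsilon^2)$ bound \cite{Aar}.

\appendix
\section{The Matching Lower Bound}\label{lower}

Nothing in this appendix is used for Theorem~\ref{theo:main}. We combine the standard net estimate for a random matrix (see \cite[Section 4.4]{Ver}) with the following lemma, applied in the manner of Elton \cite{Elt}.

\begin{lemm}[Sauer \cite{Sau}, Shelah \cite{She}]\label{lemm:sauer}
Let $1\leq k\leq M$. If $\mathcal{A}\subseteq\{-1,1\}^M$ has more than $\sum_{j<k}\binom Mj$ elements, then there are $k$ coordinates on which $\mathcal{A}$ takes all $2^k$ sign patterns.
\end{lemm}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We first treat the pseudo dimension. We then shatter at least $m^2/2$ states in dimension $2m$, and repeat this construction in orthogonal blocks.

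(i) \emph{Pseudo dimension.} The states span $\mathbb{M}_d$, so some $d^2$ of them form a basis. For any signs $s_i$ there is then $A\in\mathbb{M}_d$ with $\langle A,\rho_i\rangle=s_i$ on this basis. For small $\eta>0$, the matrix $\mathcal{I}/2+\eta A$ is an effect with values $1/2+\eta s_i$. Thus $\Pdim(\Eff)\geq d^2$, and Theorem~\ref{theo:main} gives equality.

(ii) \emph{Sign matrices of small norm.} Fix $m\geq1$, and let $N$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb{R}^m$. Comparing volumes gives $|N|\leq9^m$. For a real $m\times m$ matrix $S$, approximating a top pair of singular vectors by points of $N$ gives
\[
\|S\|_\infty\leq\max_{u,v\in N}u^TSv+\tfrac12\|S\|_\infty.
\]
Let $S$ be uniform on $\{-1,1\}^{m\times m}$. For unit vectors $u,v$,
\[
\mathbb{E}\,e^{\lambda u^TSv}=\prod_{i,j}\cosh(\lambda u_iv_j)\leq e^{\lambda^2/2},
\]
so Markov's inequality with $\lambda=4\sqrt m$ gives $\Pr\{u^TSv\geq4\sqrt m\}\leq e^{-8m}$. Since $81^me^{-8m}<1/2$, more than half of all sign matrices satisfy $\|S\|_\infty\leq8\sqrt m$. Take $M=m^2$ and $k=\lceil M/2\rceil$, so that $\sum_{j<k}\binom Mj\leq2^{M-1}$. By Lemma~\ref{lemm:sauer}, these matrices take every sign pattern on some set $J$ of at least $m^2/2$ entries.

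(iii) \emph{One block.} For each such $S$, the matrix
\[
E_S=\frac{\mathcal{I}}2+\frac1{16\sqrt m}\begin{pmatrix}0&S\\S^T&0\end{pmatrix}
\]
is an effect on $\mathbb{C}^{2m}$. Let $\rho_{ij}$ be the pure state with vector $(|i\rangle+|m+j\rangle)/\sqrt2$. Then
\[
\langle E_S,\rho_{ij}\rangle=\frac12+\frac{S_{ij}}{16\sqrt m}.
\]
Hence the states $\rho_{ij}$ with $(i,j)\in J$ are $\epsilon$-shattered, with all witnesses $1/2$, whenever $256\epsilon^2m<1$.

(iv) \emph{Many blocks.} If $\epsilon\geq1/16$, then $d/(4\epsilon^2)\leq64d$ and \eqref{eq:basis} suffices. Otherwise, let $m$ be the largest integer with $2m\leq d$ and $256\epsilon^2m<1$. Then $m\geq1$, and maximality gives
\[
2m\geq m+1\geq\min\Big\{\frac d2,\frac1{256\epsilon^2}\Big\}.
\]
Place a copy of (iii) in each of $\lfloor d/(2m)\rfloor\geq d/(4m)$ mutually orthogonal subspaces of $\mathbb{C}^d$. A direct sum of effects, padded with zeros, is an effect, so the patterns in different blocks can be chosen independently. The number of $\epsilon$-shattered states is therefore at least
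\[
\frac d{4m}\cdot\frac{m^2}2=\frac{dm}8
\geq\min\Big\{\frac{d^2}{32},\frac d{4096\epsilon^2}\Big\}
\geq2^{-10}\min\Big\{d^2,\frac d{4\epsilon^2}\Big\}.\qedhere
\]
\end{proof}

\end{document}
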